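# Asymptotically Tight Bi-Criteria Bounds for Bounded Color Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bounded Color Matching problem the edges of a graph are partitioned into classes $E_1,\dots,E_k$, and we seek a most profitable matching with at most $w_j$ edges from $E_j$. The linear program formed by the matching polytope and the color constraints has integrality gap 2. We determine how fast this gap closes when the bounds may be exceeded. The worst-case fraction of the LP value that is lost is $\Theta(1/\beta^2)$ if a factor $\beta$ is allowed, and $\Theta(1/t)$ if $t$ extra edges per color are allowed. This holds for general graphs and arbitrary profits, and randomized polynomial time roundings attain both rates in expectation. The best previous bound for a factor $\beta$ was $O(1/\beta)$, for unit profits and unit bounds. For bipartite graphs with unit profits, a non-algorithmic argument also gives the leading constants: the worst-case loss lies in $[\frac1{\beta^2+\beta+1},\frac1{\beta^2-1}]$ and in $[\frac1{2t+2},\frac1{2t+1}]$, respectively. Against the integral optimum, the order $1/t$ is **NP**-hard to improve, whereas for fixed $\beta$ a loss of $O((2/3)^\beta)$ is achievable in polynomial time.

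## 1 Introduction

In an optical network, each band of frequencies can carry only a limited number of simultaneous connections. Such limits are design choices, and an operator may be willing to raise them if this lets many more pairs communicate. We ask how much a given amount of extra capacity buys in the following problem.

**Bounded Color Matching (BCM):** The input is a graph $G=(V,E)$ with profits $p_e\ge0$, a partition of $E$ into color classes $E_1,\dots,E_k$, and integers $w_j\ge1$. The task is to find a matching $M$ of maximum profit with $|M\cap E_j|\le w_j$ for all $j$.

We write $x(F)=\sum_{e\in F}x_e$, and $\mathcal M$ for the convex hull of the matchings of $G$. The natural relaxation is

$$\mathrm{LP}=\max\{p^Tx: x\in\mathcal M_c\},\qquad \mathcal M_c=\{x\in\mathcal M:\ x(E_j)\le w_j\ \ \forall j\in[k]\}.\tag{1}$$

The integral optimum is denoted by OPT. For bipartite graphs the degree constraints describe $\mathcal M$. For general graphs it includes the blossom inequalities; without them a triangle loses a third of the LP value whatever the color bounds are.

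Stamoulis [18] rounded (1) with ratio $\frac12$ by approximate convex decompositions, and Parekh and Pritchard [16] independently obtained a version for hypergraphs. A 4-cycle with two alternating colors shows that $\frac12$ is best possible for this LP. Kelk and Stamoulis [12] studied how the Sherali–Adams hierarchy affects the gap.

The gap can be beaten by exceeding the bounds. For integers $\beta\ge2$ and $t\ge1$, call a matching *$(\times\beta)$-feasible* if $|M\cap E_j|\le\beta w_j$ for all $j$, and *$(+t)$-feasible* if $|M\cap E_j|\le w_j+t$ for all $j$. In either setting, the *loss* of an instance is $1-p(M)/\mathrm{LP}$ for the best such $M$.

The closest earlier work is by Mastrolilli and Stamoulis [14]. For unit profits and all $w_j=1$, they obtained $(\times\beta)$-feasible matchings with loss $3/\beta$ in bipartite graphs and $4/\beta$ in general graphs. For arbitrary bounds they obtained loss $\frac13$ with $2w_j+1$ edges per color (unit profits), and loss $\frac12$ with $w_j+1$ edges per color (arbitrary profits). Pan and Goemans [15] study a similar trade-off for demand matching.

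Other roundings have errors that grow with the instance. Chekuri, Vondrák and Zenklusen [6] achieve a small loss with a logarithmic violation. Grandoni, Ravi, Singh and Zenklusen [9] meet $k$ budgets at the cost of $O(k^2)$ edges. Balasubramanian, Kalyanasundaram and Velauthapillai [3] lose $O(\log|E|)$ edges per color in bipartite graphs, and report recent bounds of $O(k)$ edges in total. Aharoni, Berger, Kotlar and Ziv [1] conjectured a loss of one element per color in a related problem on two matroids.

**Our Contribution:** We give lower bounds on the loss and show that they are asymptotically tight.

1. There are bipartite instances with unit profits whose loss is $1/(\beta^2+\beta+1)$ in the multiplicative setting and $1/(2t+2)$ in the additive setting (Lemma 1).
2. No bipartite instance with unit profits loses more than $1/(\beta^2-1)$ or $1/(2t+1)$, respectively (Theorem 2). The proof uses a fixed point theorem and gives no efficient algorithm.
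3. For general graphs and profits, the worst-case losses are $\Theta(1/\beta^2)$ and $\Theta(1/t)$, and randomized polynomial time algorithms attain them in expectation (Theorem 3). Here we do not determine the constants.
4. Against OPT, the order $1/t$ is **NP**-hard to improve (Theorem 4). In contrast, for fixed $\beta$, local search loses only $14(2/3)^\beta$ (Theorem 5). The rate $1/\beta^2$ is therefore a limitation of the linear program itself.

## 2 Two Families of Bad Instances

The first family is a matching analogue of the parallel path examples for min-max shortest paths, see [11]. The second extends the two-colored 4-cycle.

**Lemma 1.** *For all integers $\beta,t\ge1$ there are bipartite instances with unit profits such that*

(a) *all $w_j=1$, $\mathrm{LP}=\beta^2+\beta+1$, and a matching with at most $\beta$ edges per color has at most $\mathrm{LP}-1$ edges;*

(b) *$\mathrm{LP}=2t+2$, and a $(+t)$-feasible matching has at most $\mathrm{LP}-1$ edges.*

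*Proof.* (a) Join two vertices $u,v$ by $\beta+1$ internally disjoint paths with $2\beta+1$ edges each. This graph is bipartite, with $\beta^2+\beta+1$ vertices on each side. The $\beta+1$ odd-numbered edges of path $i$ get color $i$, and every other edge gets a color of its own. The values $\frac1{\beta+1}$ on odd-numbered edges and $\frac\beta{\beta+1}$ on the others form a fractional perfect matching in $\mathcal M_c$. A perfect matching covers $u$ along some path $i$, and must then contain all $\beta+1$ edges of color $i$.

(b) Color a cycle of length $4t+4$ alternately red and blue, with both bounds $t+1$. The all-$\frac12$ vector is in $\mathcal M_c$. Both perfect matchings have $2t+2$ edges of one color, while only $2t+1$ are allowed. ∎

## 3 The Leading Constants in Bipartite Graphs via a Fixed Point Argument

The main step of this section is to round a fractional matching, without losing profit, to a matching plus one extra edge for each color that the matching fills. We use the following special case of a classical theorem.

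**Theorem 1 (Eilenberg–Montgomery [7]).** *Let $X\subseteq\mathbb R^d$ be nonempty, compact and convex. Let $\Phi$ assign to each $z\in X$ a contractible compact polyhedron $\Phi(z)\subseteq X$. If the graph of $\Phi$ is closed, then $z\in\Phi(z)$ for some $z$.*

**Lemma 2.** *Let $G$ be bipartite, and let $E_1,\dots,E_k\subseteq E$ be disjoint; the remaining edges are uncolored. Let $q_j\ge1$ be integers, $p\in\mathbb R^E$, and $x\in\mathcal M$ with $x(E_j)\le q_j$ for all $j$. Then there are a matching $M$, a set $S\subseteq[k]$ and edges $d_j\in E_j\setminus M$ for $j\in S$ such that $|M\cap E_j|\le q_j-1$ for all $j$, with equality for $j\in S$, and*

$$p(M)+\sum_{j\in S}p_{d_j}\ge p^Tx .$$

For one budget, Berger et al. [5] use a Lagrangian multiplier and the gasoline lemma to walk from one optimal matching to another. With $k$ multipliers we replace this walk by a contractible complex. The inequalities defining the complex are modeled on those for break divisors [2].

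Let $L,R$ be the sides of $G$. Add isolated vertices so that $|L|=|R|=n$. Then add an uncolored edge of profit 0 between every $u\in L$ and $v\in R$, allowing parallel edges. Now $x$ extends to a fractional perfect matching, and there is an uncolored perfect matching.

Fix $\eta>0$. Change each $p_e$ by less than $\eta$, and choose numbers $\xi_e\in(0,\eta)$, so that $1$ and all the $p_e,\xi_e$ are linearly independent over $\mathbb Q$. There are only finitely many candidates $(M,S,(d_j))$, and we may let $\eta\to0$. So it suffices to prove the lemma for the perturbed profits with an additive error $n^2\eta$.

Fix an integer $\Lambda>2\sum_e|p_e|$. For $\lambda\in[0,\Lambda]^k$ we define the following objects.

* The weight $\theta_e$ is $p_e-\lambda_j$ if $e\in E_j$, and $p_e$ if $e$ is uncolored.
* $H$ is the union of the perfect matchings of maximum $\theta$-weight. If $\lambda_j=\Lambda$, then $H\cap E_j=\emptyset$, by comparison with the uncolored perfect matching.
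* $\pi\in\mathbb R^V$ is an optimal dual solution, so $\theta_e\le\pi_u+\pi_v$ for each edge $e=uv$, with equality on $H$.
* The *height* of an edge $e\in H$ with left end $u$ is $h(e)=\pi_u+\xi_e$.
* $B$ is the set of edges that have minimum height on some cycle of $H$, ties allowed.
* A *level pair* $(C,\tau)$ consists of a real $\tau$ and the vertex set $C$ of a component of $H_\tau=(V,\{e\in H:h(e)>\tau\})$. We let $b(C,\tau)$ be the number of edges of $B$ with height at most $\tau$ and left end in $C$.

Call $Y\subseteq H$ *admissible* if, for every level pair $(C,\tau)$,

$$\sum_{u\in C\cap L}(\deg_Y(u)-1)+\sum_{v\in C\cap R}(1-\deg_Y(v))\ \ge\ -b(C,\tau).\tag{2}$$

Let $K(\lambda)$ be the union of the faces of the cube $[0,1]^E$ all of whose vertices are indicator vectors of admissible sets. On each component of $H$ the heights are determined up to a common shift, so $B$ and $K(\lambda)$ do not depend on the choice of $\pi$.

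**Lemma 3.** *$K(\lambda)$ is contractible.*

*Proof.* Fix a perfect matching $N\subseteq H$; it is admissible. Orient the edges of $N$ from $L$ to $R$ and all other edges from $R$ to $L$. Represent $Y$ by $F=Y\triangle N$. Then (2) becomes

$$\mathrm{in}_F(C)-\mathrm{out}_F(C)\ge-b(C,\tau),$$

where $\mathrm{in}_F(C)$ and $\mathrm{out}_F(C)$ count the arcs of $F$ entering and leaving $C$.

Let $F\ne\emptyset$. Call $C$ *critical* if $\mathrm{out}_F(C)>b(C,\tau)$ for some level pair $(C,\tau)$. We claim that some arc $a\in F$ enters no critical set.

Suppose not. The sets $C$ form a laminar family, so the maximal critical sets $C_1,\dots,C_r$, where $r\ge1$, are disjoint. Let $\tau_i$ witness that $C_i$ is critical. Every arc of $F$ leaving $C_i$ ends in another $C_{i'}$. Hence at least $\sum_i(b(C_i,\tau_i)+1)$ edges of $H$ join different sets $C_i$.

An edge of $H$ with exactly one end in $C_i$ has height at most $\tau_i$. Counting by left ends, at most $\sum_i b(C_i,\tau_i)$ of the joining edges are in $B$. So at least $r$ are outside $B$, and these contain a cycle once each $C_i$ is contracted. Extend it to a cycle of $H$, crossing each visited $C_i$ by a path of edges higher than $\tau_i$. A lowest edge of this cycle is a joining edge and belongs to $B$. This contradiction proves the claim.

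If $a\in F'\subseteq F$ and $F'$ is admissible, then so is $F'-a$. Indeed, removing $a$ can only hurt a set $C$ that $a$ enters, and for such a set $\mathrm{out}_{F'-a}(C)\le\mathrm{out}_F(C)\le b(C,\tau)$.

The faces of $K(\lambda)$ are intervals $[F_0,F]=\{F':F_0\subseteq F'\subseteq F\}$. By the last paragraph, the faces with a given top $F\neq\emptyset$ split into pairs $[F_0,F]$, $[F_0-a,F]$ with $a\in F_0$. Remove these pairs by decreasing $|F|$ and, for each $F$, by decreasing dimension. When a pair is removed, its second face is the only remaining face properly containing its first. Each removal is thus an elementary collapse, and only the vertex $F=\emptyset$ remains. ∎

**Lemma 4.** *$K(\lambda')\subseteq K(\lambda)$ for all $\lambda'$ sufficiently close to $\lambda$.*

*Proof.* Primes denote the objects for $\lambda'$. For nearby $\lambda'$ we have $H'\subseteq H$. If $e,f$ are in one component of $H'$, then $h'(e)-h'(f)$ equals $\xi_e-\xi_f$ plus an alternating sum of $\theta'$ along a path between their left ends. The same formula with $\theta$ gives $h(e)-h(f)$. So, for $\lambda'$ close enough, $h(e)>h(f)$ implies $h'(e)>h'(f)$. In particular $B'\subseteq B$.

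Let $(C,\tau)$ be a level pair for $\lambda$. In each component of $H'$, the edges with $h>\tau$ are exactly those whose $h'$-height exceeds some threshold. Thus $C$ is a disjoint union of sets from level pairs for $\lambda'$. Their values $b'$ add up to the number of edges of $B'$ with $h\le\tau$ and left end in $C$, which is at most $b(C,\tau)$. Adding their inequalities gives (2) for $(C,\tau)$. ∎

**Lemma 5.** *If $S=\{j:0<\lambda_j<\Lambda\}$, then $|B|\le|S|$.*

*Proof.* In each component of $H$ take a spanning tree of maximum total height, and let $T$ be their union. We assign an equation to each $e\in B$.

If $e\notin T$, the alternating sum of $\theta$ around the fundamental cycle of $e$ is zero.

If $e\in T$, take a cycle on which $e$ is lowest. It contains an edge $f\notin T$ across the fundamental cut of $e$. We have $h(f)\ge h(e)$, and equality holds by the choice of $T$. So $\xi_e-\xi_f$ is an alternating sum of $\theta$ along a path in $T$.

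Each equation sets an integer linear form in $(p,\xi)$ equal to one in $\lambda$. The forms in $(p,\xi)$ are linearly independent, since $p_e$ for $e\in B\setminus T$, and $\xi_e$ for $e\in B\cap T$, occur only in their own equations. If $|B|>|S|$, a nontrivial rational combination eliminates all $\lambda_j$ with $j\in S$. The other $\lambda_j$ are integers, so this contradicts the choice of $p$ and $\xi$. ∎

*Proof of Lemma 2.* On $[0,\Lambda]^k\times[0,1]^E$ define $\Phi(\lambda,y)=\{\hat\lambda\}\times K(\lambda)$, where $\hat\lambda_j$ is the point of $[0,\Lambda]$ nearest to $\lambda_j+y(E_j)-q_j+\frac12$. By Lemmas 3 and 4, Theorem 1 gives a fixed point $(\lambda,y)$.

If $\lambda_j=\Lambda$, then $y(E_j)\ge q_j-\frac12>0$, which is impossible as $H\cap E_j=\emptyset$. Therefore $S=\{j:\lambda_j>0\}$, and $y(E_j)\le q_j-\frac12$ for all $j$, with equality on $S$.

Put $M=\{e:y_e=1\}$, $D=\{e:0<y_e<1\}$ and $Y=M\cup D$. Both $M$ and $Y$ are admissible, and $D$ contains an edge of each color in $S$. Apply (2) with $\tau$ above all heights, so that the sets $C$ are single vertices. This shows that $Y$ has degree at most one on $R$, and that $M$ covers at least $n-|B|$ vertices of $L$. By Lemma 5,

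$$n\ge|M|+|D|\ge(n-|B|)+|S|\ge n.$$

Equality holds throughout. Hence $M$ is a matching, $D$ consists of exactly one edge $d_j$ for each $j\in S$, and $Y$ covers each vertex of $R$ exactly once. The claims about $|M\cap E_j|$ follow.

It remains to bound the profit. Let $g(\tau)=\sum_{u\in L:\,\pi_u>\tau}(\deg_Y(u)-1)$. Since $Y\subseteq H$ and $|Y|=n$,

$$\theta(Y)-\sum_{v\in V}\pi_v=\sum_{u\in L}\pi_u(\deg_Y(u)-1)=\int_{-\infty}^{\infty}g(\tau)\,d\tau .$$

Suppose that $\tau$ lies in none of the intervals $[\pi_u,\pi_u+\eta]$, $u\in L$. Then $H_\tau$ consists of the edges of $H$ with left end in $U=\{u\in L:\pi_u>\tau\}$. Its components that meet $U$ contain no other left vertices and have $b=0$. Adding (2) over them gives $g(\tau)\ge0$.

The remaining values of $\tau$ have measure at most $n\eta$, and always $g\ge-n$. Thus $\theta(Y)\ge\sum_v\pi_v-n^2\eta\ge\theta^Tx-n^2\eta$, and

$$p(Y)=\theta(Y)+\sum_{j\in S}\lambda_jq_j\ \ge\ \theta^Tx+\sum_j\lambda_jx(E_j)-n^2\eta=p^Tx-n^2\eta .$$

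Finally, discard the auxiliary edges. ∎

Now take $p_e=1-1/q_j$ on $E_j$ and $p_e=1$ on uncolored edges. For $j\in S$, the $q_j$ edges of $(M\cap E_j)+d_j$ have total profit exactly $|M\cap E_j|$. So Lemma 2 gives a matching with

$$|M\cap E_j|\le q_j-1\ \ \forall j,\qquad |M|\ge x(E)-\sum_j\frac{x(E_j)}{q_j}.\tag{3}$$

When a factor $\beta$ is allowed, a color therefore costs less than $1/\beta$ of an edge. The second factor $1/\beta$ comes from bounding the number of colors that matter. For this we use iterative relaxation, as in [14].

**Lemma 6.** *Let $G$ be bipartite with unit profits, and let $q_j>w_j$ be integers. There are $z\in\mathcal M$ with $z(E)\ge\mathrm{LP}$ and $A\subseteq[k]$ such that each color outside $A$ has at most $q_j-1$ edges in $\mathrm{supp}(z)$, each color in $A$ has $z(E_j)\le w_j$, and*

$$\sum_{j\in A}(q_j-w_j-1)\le z(E).\tag{4}$$

*Proof.* Start with $F=E$ and $A=[k]$. Take an optimal extreme point $z$ of (1) on the edge set $F$, using only the color constraints in $A$. Delete from $F$ the edges with $z_e=0$, and from $A$ the colors with fewer than $q_j$ edges in $F$. Repeat until nothing changes. The optimum never decreases.

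At the end $z$ is positive on $F$, and at most $2z(E)$ degree constraints are tight. Hence $|F|\le2z(E)+|A|$, and

$$\sum_{j\in A}(q_j-w_j)\le\sum_{e\in F}(1-z_e)\le z(E)+|A|.\qquad∎$$

**Theorem 2.** *Let $G$ be bipartite with unit profits. For every integer $\beta\ge2$ there is a $(\times\beta)$-feasible matching of size at least $(1-\frac1{\beta^2-1})\mathrm{LP}$. For every integer $t\ge1$ there is a $(+t)$-feasible matching of size at least $(1-\frac1{2t+1})\mathrm{LP}$.*

*Proof.* Take $z$ and $A$ from Lemma 6, with the $q_j$ chosen below. Write $Z=z(E)$ and $\mu_j=z(E_j)$. Apply (3) in the support of $z$, treating colors outside $A$ as uncolored. The resulting matching has at most $q_j-1$ edges of every color, and size at least $Z-\sum_{j\in A}\mu_j/q_j$.

For the first statement let $q_j=\beta w_j+1$. Then (4) gives $\sum_{j\in A}w_j\le Z/(\beta-1)$. Since $\mu_j/q_j\le w_j/(\beta+1)$, we lose at most $Z/(\beta^2-1)$.

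For the second let $q_j=w_j+t+1$. Then (4) gives $t|A|\le Z$. The concave function $\mu/(\mu+t+1)$ lies below its tangent at $\mu=t$, so

$$\sum_{j\in A}\frac{\mu_j}{q_j}\le\sum_{j\in A}\frac{\mu_j}{\mu_j+t+1}\le\sum_{j\in A}\frac{t^2+(t+1)\mu_j}{(2t+1)^2}\le\frac{tZ+(t+1)Z}{(2t+1)^2}=\frac Z{2t+1}.\qquad∎$$

If all $w_j\ge t+1$, then (3) directly gives loss at most $1/(2t+2)$. So Lemma 1(b) is exactly optimal among bipartite instances with unit profits and such bounds. We also obtain the violation needed for a perfect matching, up to an additive constant.

**Corollary 1.** *Let $G$ be bipartite with $n$ vertices on each side, and let $\mathcal M_c$ contain a fractional perfect matching. Then $G$ has a perfect matching that exceeds the bounds by a factor of at most $\lfloor\sqrt{n+1}\rfloor+1$. For every $n\ge4$, some such instance requires a factor of at least $\lfloor\sqrt n\rfloor$.*

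*Proof.* If $\beta^2-1>n$, Theorem 2 loses less than one edge. For the lower bound, use Lemma 1(a) with $\beta=\lfloor\sqrt n\rfloor-1$ and add isolated edges of new colors. ∎

## 4 Approximate Convex Decompositions in General Graphs

We now round any $x\in\mathcal M_c$ to a random matching $M$ that always obeys the relaxed bounds and has $\Pr[e\in M]\ge\alpha x_e$ for every edge. This is a randomized form of the $\alpha$-approximate convex decompositions of [18].

We use two standard facts. First, at every point of $\mathcal M$ the tight constraints are spanned by tight non-negativity constraints, tight degree constraints, and a laminar family of tight odd-set constraints [17, 14]. Second, a point of a rational polytope with a polynomial time separation oracle can be written in polynomial time as a convex combination of affinely independent extreme points [10].

**Lemma 7.** *Give the edges of a path or cycle lengths $\ell_e\ge0$. We can mark edges at random so that $e$ is marked with probability at most $2\ell_e$, and every connected set of unmarked edges has total length at most 1.*

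*Proof.* If the total length $\ell$ is at most 1, mark nothing. Otherwise lay the edges, in order, as half-open arcs on a circle of circumference $\ell$. Place $\lceil\ell\rceil$ equally spaced points with a uniformly random rotation, and mark the edges that contain a point. The spacing lies between $\frac12$ and $1$. ∎

For the multiplicative setting we first make the support sparse.

**Lemma 8.** *Given $x\in\mathcal M_c$, we can sample in polynomial time a point $y\in\mathcal M$ with $\mathbb E[y]=x$ that always satisfies $y(E_j)\le2w_j$ for all $j$. Moreover, each edge of $\mathrm{supp}(y)$ is assigned to one of its ends, its* owner*, so that no vertex owns more than 7 edges.*

*Proof.* Start with $y=x$ and $F=E$. While $F\ne\emptyset$, apply the first applicable rule.

1. If $y_e=0$ for some $e\in F$, remove $e$ from $F$.
2. If a vertex has between 1 and 7 edges in $F$, make it their owner and remove them from $F$.
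3. Let $Q$ consist of the $y'\in\mathcal M$ that agree with $y$ outside $F$ and have $y'(E_j)=y(E_j)$ whenever $|E_j\cap F|\ge2$. Replace $y$ by a random extreme point of $Q$ with mean $y$.

Rule 3 always creates a zero in $F$. Otherwise the tight constraints, restricted to $F$, would have rank $|F|$. Let $F$ cover $n_F$ vertices. The degree constraints contribute at most $n_F$ to this rank, and the colors at most $|F|/2$. The laminar family contributes at most $n_F-1$, since it has at most that many distinct traces of size at least two on these vertices. So $|F|<4n_F$. But rule 2 did not apply, so $|F|\ge4n_F$.

Hence there are at most $2|E|$ iterations, each adding polynomially many bits to the common denominator of $y$. Each vertex uses rule 2 at most once. The value $y(E_j)$ is constant until $F$ contains at most one edge of color $j$, so it ends at most $w_j+1\le2w_j$. ∎

Fix such a $y$. Assume $\beta\ge46$, and put $n=|V|$, $\varepsilon=72/\beta^2$ and $a_j=\beta w_j/3$. As in [6], we exchange short pieces of alternating paths. Here the new edges always come from a fresh sample, and an edge counts as long when its LP value is small. Start with $M=\emptyset$ and repeat the following step $\lceil2n\ln\beta\rceil$ times.

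1. Independently sample a matching $N$ with $\Pr[f\in N]=y_f$. Form the multigraph $M+N$, in which a common edge becomes a 2-cycle.
2. Give each $f\in N$ length $\varepsilon/y_f$ and each edge of $M$ length 0. Apply Lemma 7 to every component. *Cut* the owner of every marked edge, that is, separate the edges of $M+N$ that meet there. The edges now fall into at most $n$ connected *pieces*.
3. Select at most one piece $P$, each with probability exactly $1/n$. If one is selected, remove from $M$ its edges in $P$ and its edges that share a vertex of $G$ with an $N$-edge of $P$.
4. Add the $N$-edges of $P$ to $M$, except those of *crowded* colors. Color $j$ is crowded if $|M\cap E_j|>2a_j$ at the start of the step.

The analysis uses an elementary inequality. If $g$ is convex with $g(0)=0$, then for $0\le r\le z$ and $0\le s\le a$,

$$g(z-r+s)-g(z)\le\frac sa\bigl(g(z+a)-g(z)\bigr)-\frac rz\,g(z),\tag{5}$$

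where the last term is 0 if $z=0$. This follows from $g(z-r)\le(1-\frac rz)g(z)$ and $g(z-r+s)-g(z-r)\le g(z+s)-g(z)\le\frac sa(g(z+a)-g(z))$.

**Lemma 9.** *The final $M$ is a $(\times\beta)$-feasible matching, and $\Pr[e\in M]\ge(1-2100/\beta^2)\,y_e$ for every $e$.*

*Proof.* Each step leaves a matching. A marked edge is an end edge of its piece. So a piece has at most two marked edges, and its other edges have total length at most 1. Suppose that $s$ of these other edges are $N$-edges of color $j$. The Cauchy–Schwarz inequality, summing over these edges, gives

$$s^2\le\Bigl(\sum y_f\Bigr)\Bigl(\sum\frac1{y_f}\Bigr)\le\frac{2w_j}{\varepsilon}=\frac{\beta^2w_j}{36}.$$

A step therefore adds at most $s+2\le a_j$ edges of color $j$. It follows that $|M\cap E_j|\le3a_j=\beta w_j$ throughout.

Next we bound the probability that color $j$ is crowded. Let $Z$ and $Z'$ be the values of $|M\cap E_j|$ before and after a step. Given $M$, the step removes at least $Z/n$ edges of color $j$ in expectation, and adds at most $2w_j/n$ in expectation. By induction, $\mathbb E[Z]\le2w_j$ at all times.

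Apply (5) to $g(z)=\max(z-a_j,0)$ with $a=a_j$. Since $g(Z+a_j)-g(Z)\le Z$,

$$\mathbb E[g(Z')]\le\Bigl(1-\frac1n\Bigr)\mathbb E[g(Z)]+\frac{2w_j}{na_j}\,\mathbb E[Z].$$

By induction, $\mathbb E[g(Z)]\le4w_j^2/a_j$. So at each step color $j$ is crowded with probability at most $4w_j^2/a_j^2=36/\beta^2$.

Given $M$, a vertex is cut with probability at most $\sum_f y_f\cdot2\varepsilon/y_f\le14\varepsilon$, where the sum is over the edges it owns. An edge of $M$ can be removed by its own piece, and by at most one more piece for each end that is cut. It is thus removed with probability at most $\rho/n$, where $\rho=1+28\varepsilon<2$.

Let $m_i=\Pr[e\in M]$ after $i$ steps. Keeping an old copy of $e$ and adding a new copy are disjoint events, and $N$ is independent of $M$. Hence

$$m_{i+1}\ge\Bigl(1-\frac\rho n\Bigr)m_i+\Bigl(1-\frac{36}{\beta^2}\Bigr)\frac{y_e}n .$$

After $\lceil2n\ln\beta\rceil$ steps this gives $m_i\ge(1-\beta^{-2})(1-36\beta^{-2})\,y_e/\rho$. Finally, $1/\rho\ge1-2016/\beta^2$. ∎

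For the additive setting we merge matchings in pairs, as in [6]. The merges are coordinated by the Beck–Fiala theorem [4]: for vectors $v_P$ with $\|v_P\|_1\le s$, one can find in polynomial time signs $\sigma_P$ with $\|\sum_P\sigma_Pv_P\|_\infty\le2s$.

**Lemma 10.** *Given $x\in\mathcal M_c$ and an integer $t\ge50$, we can sample in polynomial time a $(+t)$-feasible matching $M$ with $\Pr[e\in M]\ge(1-49/t)\,x_e$ for every $e$.*

*Proof.* Write $x$ as a convex combination of at most $|E|+1$ matchings. Let $2^r$ be the least power of two that is at least $(|E|+1)n$. Multiply the coefficients by $2^r$ and round each up or down at random, preserving their means and their sum. This gives a list of $2^r$ matchings. Its average has mean $x$, and always puts mass at most $w_j+\frac12$ on color $j$.

For $i=r,\dots,1$ we halve the list of $2^i$ matchings. Let $s_i=2^{i/2}t/10$ and pair up the matchings. In the symmetric difference of each pair, apply Lemma 7 with all lengths $1/s_i$ and delete the marked edges. Each remaining component $P$ has at most $s_i$ edges. Let $v_P\in\mathbb Z^k$ be the difference between the color counts of the two matchings on $P$.

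Choose Beck–Fiala signs for the components of all pairs together, and reverse all signs with probability $\frac12$. Replace each pair by one matching, consisting of its common edges and the side of each component selected by the sign.

The average mass of a color grows by at most $s_i/2^{i-1}$. The expected average mass of an edge is multiplied by at least $1-2/s_i$. Since $\sum_{i\ge1}2^{-i/2}=1+\sqrt2$, we have $\sum_is_i/2^{i-1}<t/2$ and $\sum_i2/s_i<49/t$. ∎

For $\beta\le45$ or $t\le49$, the empty matching satisfies the same guarantees. Together with Lemma 1, we have proved the following.

**Theorem 3.** *For general graphs and profits, randomized polynomial time algorithms find a $(\times\beta)$-feasible matching of expected profit at least $(1-2100/\beta^2)\mathrm{LP}$, and a $(+t)$-feasible matching of expected profit at least $(1-49/t)\mathrm{LP}$. The worst-case losses are $\Theta(1/\beta^2)$ and $\Theta(1/t)$.*

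## 5 Comparing with the Integral Optimum

Lemma 1 only limits algorithms that are analyzed against (1). In the additive setting, the same order of loss is unavoidable for every efficient algorithm unless **P** = **NP**.

**Theorem 4.** *There is $c>0$ such that, for every fixed $t\ge1$, it is **NP**-hard to find a $(+t)$-feasible matching of size at least $(1-c/t)\mathrm{OPT}$. This holds for disjoint even cycles with unit profits.*

*Proof.* Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some $\delta>0$, it is **NP**-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\delta$ fraction of the clauses [8].

Let the formula have $m$ variables, and put $T=t+1$. Each variable gets a cycle of length $10T$, whose two perfect matchings represent its two values. Each clause gets a color with bound $2T$. For each of its three literals, give this color to $T$ edges of the matching that falsifies the literal, using different edges for different clauses. All remaining edges get colors of their own.

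If the formula is satisfiable, then $\mathrm{OPT}=5Tm$. In the other case, let $M$ be $(+t)$-feasible, and give a value to each variable whose cycle is perfectly matched. Since $3T>2T+t$, every clause whose three variables have values is satisfied. There are $5m/3$ clauses, so at least $\delta m/3$ variables have no value. Hence $|M|\le(1-\frac\delta{15T})5Tm$, and $c=\delta/31$ suffices. ∎

In the multiplicative setting, the lower bound can be circumvented. We use non-oblivious local search [13] with an exponential penalty.

**Theorem 5.** *For every fixed integer $\beta\ge2$, general graphs and arbitrary profits, a $(\times\beta)$-feasible matching of profit at least $(1-14(2/3)^\beta)\mathrm{OPT}$ can be found in deterministic polynomial time.*

*Proof.* Let $\eta=4(2/3)^\beta$. Let $\varphi$ interpolate linearly between the values $\varphi(i)=(3/2)^i-1$ at the integers $i\ge0$. Then $\varphi$ is convex, $\varphi(0)=0$, and

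$$\varphi(z+1)-\varphi(z)=\tfrac12(\varphi(z)+1),\qquad\max(z-\beta,0)\le\tfrac\eta2\,\varphi(z).\tag{6}$$

For a matching $M$, put

$$z_j(\tau)=\frac{|\{e\in M\cap E_j:p_e>\tau\}|}{w_j},\qquad\Psi(M)=\sum_jw_j\int_0^\infty\varphi(z_j(\tau))\,d\tau .$$

Start with $M=\emptyset$. Move to a matching that differs from $M$ in at most $2/\eta+1$ edges whenever this increases $p(M)-\eta\Psi(M)$ by more than $\eta p_{\max}/n$. There are at most $n^2/\eta$ moves. At the end, keep the $\beta w_j$ most profitable edges of each color $j$, or all of them if there are fewer. By (6), the output has profit at least $p(M)-\frac\eta2\Psi(M)$.

Let $M^*$ be an optimal solution. Apply Lemma 7 to $M\triangle M^*$, with length $\eta$ on edges of $M^*$ and 0 on edges of $M$. For some outcome, deleting the marked edges leaves $N\subseteq M^*$ with $p(N)\ge(1-2\eta)\mathrm{OPT}$. Switching on any component of $M\triangle N$ is then an allowed move. Regard each edge of $M\cap N$ as a trivial move that removes and adds this edge. There are at most $n$ such moves, so their gains sum to at most $\eta p_{\max}\le\eta\,\mathrm{OPT}$.

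Fix $j$ and $\tau$, write $z=z_j(\tau)$, and let $z^*\le1$ be the corresponding value for $M^*$. Among edges of color $j$ with profit above $\tau$, these moves remove $w_jz$ in total and add at most $w_jz^*$ in total. By (5) with $a=1$ and by (6), their changes to $w_j\varphi(z)$ sum to at most

$$\tfrac12w_jz^*(\varphi(z)+1)-w_j\varphi(z)\le\tfrac12w_j\bigl(z^*-\varphi(z)\bigr).$$

Integrating over $\tau$ and summing over $j$, their changes to $\Psi$ sum to at most $\frac12(\mathrm{OPT}-\Psi(M))$. Therefore

$$\eta\,\mathrm{OPT}\ge(1-2\eta)\mathrm{OPT}-p(M)-\tfrac\eta2\bigl(\mathrm{OPT}-\Psi(M)\bigr).$$

Rearranging gives $p(M)-\frac\eta2\Psi(M)\ge(1-\frac72\eta)\mathrm{OPT}$. ∎
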